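# An $O((\log L)^{1/4})$ Approximation for Network Provisioning and Routing with Gaussian Demands of Bounded Relative Variability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study minimum-cost provisioning and routing in a network with $L$ links and independent Gaussian demands. In every traffic scenario, the probability of any overload must be at most $\epsilon\le1/8$. For fixed $\epsilon$, the algorithm of Bi and Tang has approximation ratio $\Theta(\sqrt{\log L})$. If the standard deviation of each demand is at most $\kappa$ times its mean, we obtain the ratio $O(1+\sqrt{\kappa}\,(\log L)^{1/4})$ by rounding a second-order cone program. Under the Exponential Time Hypothesis, with the number of scenarios part of the input, this order is optimal for fixed $\kappa$ and $\epsilon$. Under the same assumptions, no ratio $o(\sqrt{\log L/\log\log L})$ is possible for fixed $\epsilon$ and unrestricted $\kappa$.**

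## I. Introduction

A network operator buys capacity long before the traffic is known, adjusts the routes as the daily pattern unfolds, and cannot react at all to the fastest fluctuations. Bi and Tang [1] modeled these three timescales by a stochastic optimization problem with Gaussian demands and a bound $\epsilon$ on the probability of any overload. Their algorithm gives each of the $L$ links the risk $\epsilon/L$. Their main theorem bounds its approximation ratio by $Z/z$, where
$$z=f^{-1}(\epsilon),\qquad Z=f^{-1}(\epsilon/L),$$
and $f$ is the standard normal survival function. For fixed $\epsilon$, this ratio grows like $\sqrt{\log L}$.

Earlier treatments of such joint chance constraints fall mainly into two groups. The first divides the risk among the individual constraints, either in advance [1], [2] or by optimization [3]. This ignores the correlation between links that carry the same traffic. In the present problem, every such division can lose a factor of order $\sqrt{\log L}$, even on a single path.

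The second group keeps the constraints together, for example through the conditional value-at-risk [4] or through asymptotics as $\epsilon\to0$ [5], [6]. We know of no result of this kind that improves the worst-case dependence on $L$.

In this paper, we improve that dependence using an upper bound $\kappa$ on the coefficients of variation of the demands. Every instance has a finite $\kappa$, and a Gaussian traffic model is meaningful only when $\kappa$ is moderate. For example, if each demand is nonnegative with probability at least $0.6$, one can take $\kappa=4$. Our results, for $\epsilon\le1/8$, are as follows.

(i) A polynomial-time algorithm has ratio at most
$$\min\left\{\frac{1+\kappa Z}{1+\kappa z},\ 7\sqrt{1+\kappa Z}\right\}.$$
This is smaller than $Z/z$ on every instance with $L\ge2$. For bounded $\kappa$ it is $O((\log L)^{1/4})$, regardless of the numbers of demands, paths and scenarios.

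(ii) Assume the Exponential Time Hypothesis (ETH), and let the number of scenarios be part of the input. Then this ratio is optimal up to a constant factor whenever $\kappa\le\sqrt{\log L}/\log\log L$ or $\epsilon\le1/\log L$. In the remaining cases it is optimal up to $O(\sqrt{\log\log L})$. Thus the exponent $1/4$ cannot be lowered, and it cannot be reached without a restriction on variability.

The algorithm rests on a property of feasible solutions: once a limited set of exceptional demands is removed, the fluctuation on every link is small relative to its capacity. Treating exceptional and ordinary traffic separately is an idea from stochastic load balancing [7], [8], where each job is split according to its realized size. Here whole demands are exceptional, and the optimization selects them. The property is also similar in spirit to the junta theorems for Gaussian processes in [9], which we do not use.

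Sections II and III give the model and the optimization problem. Section IV presents the algorithm, and Section V proves the lower bound. Section VI evaluates the guarantees for a backbone network.

## II. Network and Traffic Model

We use the model of [1]. Link $l$ has capacity $c_l$ and unit price $p_l\ge0$. Each of the $N$ demands has an explicit list of paths. We set $R^i_{lk}=1$ if path $k$ of demand $i$ uses link $l$, and $R^i_{lk}=0$ otherwise.

There are $Q$ scenarios. In scenario $q$, demand $i$ has volume
$$D^i_q=d_{i,q}+\sigma_{i,q}W^i,\qquad \sigma_{i,q}^2=a^id_{i,q},$$
where $d_{i,q}\ge0$, $a^i$ is the peakedness, and $W=(W^1,\dots,W^N)$ is a standard Gaussian vector. Let $\kappa>0$ satisfy $\sigma_{i,q}\le\kappa d_{i,q}$ for all $i$ and $q$.

For a nonnegative array $\alpha=(\alpha^i_{k,q})$, define
$$x^i_{l,q}=\sum_kR^i_{lk}\alpha^i_{k,q},\qquad y_{l,q}(\alpha)=\sum_ix^i_{l,q}d_{i,q},\qquad v_{l,q}(\alpha)=\big(x^i_{l,q}\sigma_{i,q}\big)_{i=1}^N.$$
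Writing $\|\cdot\|$ for the Euclidean norm, we have
$$\|v_{l,q}\|\le\|v_{l,q}\|_1\le\kappa\,y_{l,q}.\tag{1}$$
We call $\alpha$ a *routing* if $\sum_k\alpha^i_{k,q}=1$ for all $i,q$. The traffic on link $l$ is then $Y_{l,q}=y_{l,q}+\langle v_{l,q},W\rangle$.

## III. Stochastic Network Optimization

The long-term problem of [1] is
$$\begin{aligned}\min\quad&\sum_lp_lc_l\\ \text{s.t.}\quad&\Pr\Big(\bigcup_l\{Y_{l,q}>c_l\}\Big)\le\epsilon,\quad\forall q,\\&\alpha\text{ is a routing.}\end{aligned}\tag{2}$$
Let opt be its optimal value. Considering one link at a time shows that every feasible solution satisfies
$$y_{l,q}(\alpha)+z\|v_{l,q}(\alpha)\|\le c_l,\quad\forall l,q.\tag{3}$$
The algorithm of [1] replaces the probability constraints by the sufficient condition
$$y_{l,q}(\alpha)+Z\|v_{l,q}(\alpha)\|\le c_l,\quad\forall l,q.\tag{4}$$

A better division of the risk cannot remove the resulting loss. Take one demand with $d=1$ and $\sigma=\kappa$ on a single path of $L$ unit-price links, so that $\mathrm{opt}=L(1+\kappa z)$. The function $f^{-1}$ is decreasing and convex on $(0,1/2]$. Hence any link risks with $\sum_l\epsilon_l\le\epsilon$ lead to the cost
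$$\sum_l\big(1+\kappa f^{-1}(\epsilon_l)\big)\ge L(1+\kappa Z).$$
For fixed $\kappa$ and $\epsilon$, this is $\Omega(\sqrt{\log L})\,\mathrm{opt}$.

From now on $\epsilon\le1/8$, so that $Z\ge z>8/7$. Logarithms are natural unless a base is shown. We use two standard estimates:
$$f(x')\le e^{-(x'^2-x^2)/2}f(x),\qquad x'\ge x\ge0,\tag{5}$$
$$\mathrm E\,(W^i-t)_+^2=(1+t^2)f(t)-t\varphi(t)\le f(t),\qquad t\ge0.\tag{6}$$
Here $\varphi$ is the normal density. The first follows by shifting the integration variable, and the second from $tf(t)\le\varphi(t)$.

## IV. Approximate Solutions with Exceptional Demands

### A. Relaxation and Rounding

Fix $t>0$ and an integer $s\ge\kappa^2t^2$. We let the optimization mark a part $\gamma$ of the routing as ordinary. The ordinary part must have a small standard deviation on each link, and the rest must fit into a budget:
$$\begin{aligned}\min\quad&\sum_lp_lc_l\\ \text{s.t.}\quad&y_{l,q}(\alpha)+z\|v_{l,q}(\alpha)\|\le c_l,&&\forall l,q,\\&\|v_{l,q}(\gamma)\|\le\frac{9}{8t}\,c_l,&&\forall l,q,\\&\sum_i\Big(1-\sum_k\gamma^i_{k,q}\Big)\le\frac{4\epsilon s}{f(t)},&&\forall q,\\&0\le\gamma\le\alpha,\quad\alpha\text{ is a routing.}\end{aligned}\tag{7}$$
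This is a second-order cone program of polynomial size. As in [1], we regard such programs as efficiently solvable and ignore numerical precision.

Given an optimal solution $(c,\alpha,\gamma)$, put $g_{i,q}=\sum_k\gamma^i_{k,q}$. Call demand $i$ *exceptional* in scenario $q$ if $g_{i,q}<1/2$, and define the routing
$$\hat\alpha^i_{k,q}=\begin{cases}\alpha^i_{k,q}&\text{if $i$ is exceptional in scenario $q$,}\\ \gamma^i_{k,q}/g_{i,q}&\text{otherwise.}\end{cases}$$
The algorithm takes
$$s=\lceil\kappa Z\rceil,\qquad t=\sqrt s/\kappa,\qquad\hat c=7\sqrt s\,c.\tag{8}$$
It returns the cheaper of $(\hat c,\hat\alpha)$ and the optimal solution under (4).

*Theorem 1:* For $\epsilon\le1/8$, the algorithm returns a feasible solution to (2). Its cost sol satisfies
$$\mathrm{opt}\le\mathrm{sol}\le\min\left\{\frac{1+\kappa Z}{1+\kappa z},\ 7\sqrt{1+\kappa Z}\right\}\mathrm{opt}.$$

The following lemma will show that (7) is a relaxation of (2).

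*Lemma 2:* Let $w_1,\dots,w_L\in\mathbb R^N$ be nonnegative vectors with $\|w_l\|_1\le\kappa$ and
$$\Pr\big(\max_l\langle w_l,W\rangle>1\big)\le\epsilon\le1/8.$$
For every $t>0$ and integer $s\ge\kappa^2t^2$, there is a set $B$ of at most $4\epsilon s/f(t)$ coordinates such that $\|w_l|_{B^c}\|\le9/(8t)$ for all $l$.

*Proof:* Start with $B=\emptyset$. While there are an index $l$ and a set $I$ disjoint from $B$ with $|I|\le s$ and $\|w_l|_I\|\ge1/t$, add $I$ to $B$.

When the process stops, fix $l$. Consider the $s$ largest entries of $w_l$ outside $B$, or all of them if there are fewer, and let $\mu$ be their sum. Their squares add up to less than $1/t^2$. Every other entry outside $B$ is at most $\mu/s$, so the squares of those entries add up to at most
$$\frac{\mu(\kappa-\mu)}{s}\le\frac{\kappa^2}{4s}\le\frac1{4t^2}.$$
Thus $\|w_l|_{B^c}\|\le\sqrt5/(2t)<9/(8t)$.

To bound $|B|$, suppose the process chose $(l_1,I_1),\dots,(l_M,I_M)$ with $M\ge1$. Let $u_j$ equal $w_{l_j}$ on $I_j$ and zero elsewhere, and define
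$$E_j=\{\langle u_j,W\rangle>t\|u_j\|\},\qquad F_j=\{\langle w_{l_j}-u_j,W\rangle\ge0\}.$$
The sets $I_j$ are disjoint, so the events $E_j$ are independent, each with probability $f(t)$. The event $F_j$ is independent of $E_j$ and has probability at least $1/2$. On $E_j\cap F_j$ we have $\langle w_{l_j},W\rangle>1$.

Let $X$ count the indices $j$ for which $E_j\cap F_j$ occurs, and let $\lambda=\mathrm EX$. Then $\lambda\ge Mf(t)/2$ and
$$\mathrm EX^2\le\lambda+M^2f(t)^2\le\lambda+4\lambda^2.$$
By the Cauchy–Schwarz inequality,
$$\epsilon\ge\Pr(X>0)\ge\frac{\lambda^2}{\mathrm EX^2}\ge\frac{\lambda}{1+4\lambda}.$$
Hence $\lambda\le\epsilon/(1-4\epsilon)\le2\epsilon$, and $|B|\le Ms\le4\epsilon s/f(t)$. ∎

*Proof of Theorem 1:* Let $(c,\alpha)$ be feasible for (2). By (1) and (3),
$$y_{l,q}+Z\|v_{l,q}\|\le\frac{1+\kappa Z}{1+\kappa z}\big(y_{l,q}+z\|v_{l,q}\|\big)\le\frac{1+\kappa Z}{1+\kappa z}\,c_l.$$
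So scaling $c$ by this factor gives a solution of (4), which proves the first bound.

Next, in each scenario $q$, apply Lemma 2 to $w_l=v_{l,q}/c_l$, with $w_l=0$ if $c_l=0$. Its hypotheses follow from (1), from $0\le y_{l,q}\le c_l$, and from feasibility. Let $\gamma$ vanish on the demands in $B$ and agree with $\alpha$ on the others. Then $(c,\alpha,\gamma)$ is feasible for (7). Hence the value of (7) is at most opt, and $\hat c$ costs at most $7\sqrt{1+\kappa Z}\,\mathrm{opt}$.

It remains to prove that $(\hat c,\hat\alpha)$ is feasible. Let $(c,\alpha,\gamma)$ now be the optimal solution of (7). Fix a scenario, drop its index, and let $B$ be its set of exceptional demands. The budget constraint gives
$$|B|\le8\epsilon s/f(t).\tag{9}$$
Since $\hat\alpha\le2\alpha$, the mean traffic on link $l$ is at most $2y_l(\alpha)$.

Outside $B$ we have $\hat\alpha\le2\gamma$. The fluctuation that these demands cause on link $l$ is therefore a centered Gaussian with standard deviation at most $9c_l/(4t)$. By (5),
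$$f(3Z/2)\le e^{-5Z^2/8}f(Z)\le\epsilon/(2L).$$
So, with probability at least $1-\epsilon/2$,
$$\sum_{i\notin B}v_l(\hat\alpha)_iW^i\le\frac{27Z}{8t}\,c_l,\quad\forall l.\tag{10}$$

The exceptional demands need no union bound over links. By (6), (9) and Markov's inequality, with probability at least $1-\epsilon/2$,
$$\sum_{i\in B}(W^i-t)_+^2\le16s.$$
On this event, we use $W^i\le t+(W^i-t)_+$, (1) and the Cauchy–Schwarz inequality to get
$$\sum_{i\in B}v_l(\hat\alpha)_iW^i\le t\kappa\,y_l(\alpha)+4\sqrt s\,\|v_l(\alpha)\|,\quad\forall l.$$

The choice (8) gives $t\kappa=\sqrt s$ and $Z/t\le\sqrt s$. Thus, with probability at least $1-\epsilon$, the traffic on every link $l$ is at most
$$(2+\sqrt s)\,y_l(\alpha)+4\sqrt s\,\|v_l(\alpha)\|+\frac{27}8\sqrt s\,c_l\le\Big(\frac72+\frac{27}8\Big)\sqrt s\,c_l\le\hat c_l.$$
Here we used $s\ge1$, $4\le7z/2$, and the first constraint of (7). ∎

### B. Order of the Approximation Ratio

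By (5), $Z^2\le z^2+2\log L$. Also $z^2=\Theta(\log(1/\epsilon))$. If $\log L\le z^2$, then $Z/z\le\sqrt3$, and otherwise $Z\le\sqrt{3\log L}$. The ratio in Theorem 1 is therefore
$$O\left(1+\min\left\{\sqrt\kappa\,(\log L)^{1/4},\ \sqrt{\frac{\log L}{\log(1/\epsilon)}}\right\}\right),\tag{11}$$
with an absolute constant.

The exponent $1/4$ persists when some minor demands are far more variable than the rest. For deterministic volumes $e=(e_{i,q})$, let $\mathrm{LP}(e)$ be the least cost of capacities that can route $e$ in every scenario. This is a linear program. Let $\bar\kappa$ satisfy $\mathrm{LP}(\sigma)\le\bar\kappa\,\mathrm{LP}(d)$. For $Q=1$, one can take the average of the ratios $\sigma_i/d_i$, weighted by the cost of carrying $d_i$ on its cheapest path.

*Corollary 3:* For $\epsilon\le1/8$, problem (2) can be approximated in polynomial time within
$$3+4\sqrt Z+\bar\kappa\sqrt{Z+2\log(16\lceil\kappa^2Z\rceil)}.$$
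For fixed $\epsilon$ and $\bar\kappa$, this is $O((\log L)^{1/4})$ whenever $\kappa\le e^{\sqrt{\log L}}$.

*Proof:* Solve (7) with $t=\sqrt Z$ and $s=\lceil\kappa^2Z\rceil$. The relaxation property, (9) and (10) used only $s\ge\kappa^2t^2$. So the nonexceptional demands, routed by $\hat\alpha$, fit into the capacities $(2+4\sqrt Z)c$ with probability at least $1-\epsilon/2$.

Put $\theta=\sqrt{t^2+2\log(16s)}$. By (5) and (9), all exceptional demands have $W^i\le\theta$ with probability at least $1-\epsilon/2$. Route them as in an optimal solution for $\mathrm{LP}(d+\theta\sigma)$, and add the capacities of that solution. Since flows can be added, the extra cost is at most $\mathrm{LP}(d)+\theta\,\mathrm{LP}(\sigma)\le(1+\theta\bar\kappa)\,\mathrm{opt}$. ∎

## V. Hardness of Approximation

We use ETH in the form that 3SAT formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ [10].

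*Theorem 4:* Assume ETH. There is an absolute constant $\eta_0>0$ with the following property. Let $\kappa=\kappa(L)>0$ and $\epsilon=\epsilon(L)\in(0,1/8]$ be rational numbers computable in time polynomial in $L$. Then no polynomial-time algorithm for (2) achieves, for all sufficiently large $L$ and all instances with these parameters, the ratio
$$\eta_0\min\left\{\sqrt\kappa\,(\log L)^{1/4},\ \sqrt{\frac{\log L}{\log(1/\epsilon)+\log\log L}}\right\}.\tag{12}$$

Comparing (12) with (11) gives statement (ii) of the introduction. The hard instances have $2^{O(\log^3L)}$ scenarios and some links of zero price, and each demand is nonzero in only one scenario.

### A. Label Cover

A label cover instance consists of a bipartite graph $(U,U',E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,u')$ if $\pi_e$ sends the label of $u$ to that of $u'$. The value of the instance is the largest fraction of edges that a labeling satisfies. We use two published results.

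- Moshkovitz and Raz [11], in the form quoted in [12, Theorem 10]: for $\nu=\nu(n)>0$, 3SAT reduces to label cover with $|E|=n^{1+o(1)}\mathrm{poly}(1/\nu)$ and $|\Sigma|=2^{\mathrm{poly}(1/\nu)}$, in time polynomial in these sizes. The value is $1$ for satisfiable formulas and at most $\nu$ otherwise.
- Dinur and Steurer [13, Corollary 1.3]: if an instance has value at most $\nu$, then its $T$-fold parallel repetition has value at most $(4\nu)^{T/4}$. The repetition has edge set $E^T$, alphabet $\Sigma^T$ and coordinatewise maps.

As in [13], we apply the second result to the first. Choose $\nu=2^{-4\lambda-2}$, where the integer $\lambda=\Theta(\log n)$ is small enough that $|E|\le n^2$ and $\log_2|\Sigma|\le n^{1/10}$ for large $n$. Repeat $T=\lceil n^{1/10}\rceil$ times, and put $\tau=\lambda T=\Theta(n^{1/10}\log n)$. The resulting instance has
$$|E|=2^{O(\tau)},\qquad\log_2|\Sigma|\le\tau^2,\tag{13}$$
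and its value is $1$ if the formula is satisfiable and at most $2^{-\tau}$ otherwise.

### B. Construction of the Network

Let $h\ge4$ and $s\ge1$ be integers with $sh\le\tau-13$, to be chosen later. Put
$$r=2^h,\qquad m=r^s,\qquad J=2^{13}\tau^2.$$

We first hash labels to words in $\mathbb Z_r^s$. Encode the labels $k$ as distinct polynomials $G_k$ of degree less than $\tau^2$ over the field $\mathbb F$ of order $2^{2\tau}$. Each pair $(\zeta,\zeta')\in\mathbb F^2$ defines a map $H$ that sends $k$ to the first $sh$ bits of $\zeta'G_k(\zeta)$, read as a word. This family $\mathcal H$ has $2^{4\tau}$ members. For $k\ne k'$ and large $\tau$,
$$\Pr_{H\in\mathcal H}\big(H(k)=H(k')\big)\le\frac1m+\frac{\tau^2}{2^{2\tau}}\le\frac1m+2^{-\tau}.\tag{14}$$

*Links.* A *block* is a pair $\beta=(u',H)\in U'\times\mathcal H$. It contains $m$ *main links* $(\beta,\omega)$, one for each $\omega\in\mathbb Z_r^s$. Each has price
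$$p_\beta=\frac{\deg(u')}{|E|\,|\mathcal H|},$$
so $\sum_\beta p_\beta=1$.

The main links have disjoint endpoints. Add zero-price links from a common source to every tail, from every head to a common destination, and from every head to the tail of every other main link. Then every nonempty set of main links is exactly the set of main links on some simple source–destination path. Finally, add unused links until $L=2^{C_0\tau}$, where the integer $C_0$ is a large absolute constant. In particular, $L$ does not depend on $s$ and $h$.

*Scenarios.* A *probe* at $u\in U$ is a pair $(e,H)$ with $e=(u,u')\in E$ and $H\in\mathcal H$. Its block is $(u',H)$. A scenario $q=(u,P_1,\dots,P_J)$ consists of a vertex $u$ and any sequence of $J$ probes at $u$.

*Demands.* For each scenario $q$, there is one demand of each *type* $(j,\xi)\in\{1,\dots,s\}\times\mathbb Z_r$. Its peakedness is $\kappa^2$. Its mean is $1$ in scenario $q$ and $0$ in all other scenarios.

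*Paths.* This demand has one path for each label $k\in\Sigma$. For each probe $(e,H)$ of $q$, with block $\beta$, the path uses the main link
$$\big(\beta,\ b+(\xi-b_j)\mathbf 1\big),\qquad b=H(\pi_e(k)),\tag{15}$$
where $\mathbf 1$ is the all-ones word. It uses no other main links. Thus a link $(\beta,\omega)$ can carry only the $s$ types $(j,\omega_j)$.

By (13), the network can be built in time $2^{O(\tau^3)}=2^{o(n)}$. We will see that a satisfying labeling concentrates the traffic on $r$ links per block. If the value is small, the traffic must instead spread over a constant fraction of all main links.

### C. Cost of the Network

*Lemma 5:* If the label cover value is $1$, then
$$\mathrm{opt}\le r\Big(s+\kappa\sqrt{2s\log(Jr/\epsilon)}\Big).$$

*Proof:* Fix a labeling that satisfies all edges. In a scenario at $u$, send every demand on the path given by the label of $u$.

Consider a block $(u',H)$, and let $b$ be the image under $H$ of the label of $u'$. Only the $r$ links with words in $b+\mathbb Z_r\mathbf 1$ are ever used. Give each of them capacity $s+\kappa\sqrt{2s\log(Jr/\epsilon)}$, and give the other main links capacity zero. The total cost is as claimed.

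In one scenario at most $Jr$ main links carry traffic, and each of them carries exactly $s$ demands. Since $f(x)\le e^{-x^2/2}/2$ for $x\ge0$, the probability that one of them is overloaded is at most $\epsilon/2$. The zero-price links can be made large enough to contribute at most $\epsilon/2$ more. ∎

For the other case, draw a random scenario by choosing $u$ with probability $\deg(u)/|E|$ and then $J$ independent uniform probes at $u$. Let $\iota$ be an independent uniform index in $\{1,\dots,J\}$. Write $P_\iota=(e,H)$, and let $\beta^*$ be its block. Then $\Pr(\beta^*=\beta)=p_\beta$.

The next lemma combines the usual chain-rule argument for mutual information with the proof of the leftover hash lemma [14].

*Lemma 6:* Suppose the value is at most $2^{-\tau}$. Let a label $k$ be drawn from any distribution that depends only on the scenario. Then $(\beta^*,H(\pi_e(k)))$ is within total variation distance $1/64$ of $(\beta^*,b)$, where $b$ is an independent uniform word.

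*Proof:* The probes are independent given $u$, so the conditional mutual informations satisfy
$$\sum_{j=1}^JI(k;P_j\mid u)\le I(k;P_1,\dots,P_J\mid u)\le\log|\Sigma|\le\tau^2.$$
Let $\mu_u$ be the distribution of $k$ given $u$. By Pinsker's and Jensen's inequalities, the distribution of $(u,P_\iota,k)$ is within $\sqrt{\tau^2/(2J)}=1/128$ of the one in which, given $u$, the label is drawn from $\mu_u$ independently of the probe. We work with the latter distribution.

Let $\chi_{u'}$ be the distribution of $\pi_e(k)$ given that $e$ ends at $u'$. Label each $u$ from $\mu_u$ and each $u'$ from $\chi_{u'}$, independently. The expected fraction of satisfied edges is $\mathrm E\|\chi_{u'}\|^2$, which is therefore at most $2^{-\tau}$.

Given $\beta^*=(u',H)$, the hashed label has the image distribution $H\chi_{u'}$. By (14),
$$\mathrm E\|H\chi_{u'}\|^2\le\frac1m+2\cdot2^{-\tau}.$$
The expected squared Euclidean distance from $H\chi_{u'}$ to the uniform distribution is thus at most $2^{1-\tau}$. The expected total variation distance is at most $\frac12\sqrt{m\,2^{1-\tau}}\le1/128$. Adding the two errors proves the lemma. ∎

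We also need two standard facts about $M=\max_{\omega\in\Lambda}\langle w_\omega,W\rangle$ for a finite set $\Lambda$; see [15].

- The Gaussian Poincaré inequality gives $\mathrm{Var}\,M\le\max_\omega\|w_\omega\|^2$.
- Sudakov's inequality gives $\mathrm EM\ge\eta_1\Delta\sqrt{\log|\Lambda|}$ if the vectors are at pairwise distance at least $\Delta$. Here $\eta_1>0$ is an absolute constant.

*Lemma 7:* If the value is at most $2^{-\tau}$, then $\mathrm{opt}\ge\eta_2\,\kappa rs\sqrt h$ for an absolute constant $\eta_2>0$.

*Proof:* Take a feasible solution of cost $C$. Let $x^q_{\beta,\omega}(j,\xi)$ be the fraction of the type $(j,\xi)$ demand of scenario $q$ that uses link $(\beta,\omega)$ in that scenario. Define
$$\bar x_{\beta,\omega}=\mathrm E\big[x^q_{\beta,\omega}\mid\beta^*=\beta\big].$$
This vector is indexed by types and vanishes at $(j,\xi)$ unless $\xi=\omega_j$. Call position $j$ *deficient* for $(\beta,\omega)$ if $\bar x_{\beta,\omega}(j,\omega_j)<r/(2m)$.

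We first show that deficient positions are rare. Fix a type $(j,\xi)$, and draw $k$ according to the split ratios of the demand of this type in the random scenario. Let $\omega^*$ be the word that (15) assigns to the probe $P_\iota$. Path $k$ uses the link $(\beta^*,\omega^*)$, so
$$\Pr(\beta^*=\beta,\ \omega^*=\omega)\le p_\beta\,\bar x_{\beta,\omega}(j,\xi).\tag{16}$$
The map $b\mapsto b+(\xi-b_j)\mathbf 1$ sends a uniform word to a uniform element of $\{\omega:\omega_j=\xi\}$. By Lemma 6, $(\beta^*,\omega^*)$ is within $1/64$ of the distribution that gives mass $p_\beta r/m$ to each link with $\omega_j=\xi$.

Let $\theta$ be the mass that this last distribution gives to the links for which $j$ is deficient. By (16), $(\beta^*,\omega^*)$ is such a link with probability at most $\theta/2$. Hence $\theta\le1/32$.

Now draw $\beta$ from $(p_\beta)$ and $\omega$ uniformly. Averaging over $\xi$ and summing over $j$ shows that the expected number of deficient positions is at most $s/32$. The expected capacity is $C/m$. Call a link *good* if it has at most $s/8$ deficient positions and capacity at most $4C/m$. By Markov's inequality, the random link is good with probability at least $1/2$. So some block $\beta$ has at least $m/2$ good links, and we fix such a block. A good link carries traffic in some scenario, so its capacity is positive.

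Since $r\ge16$, a Hamming ball of radius $s/4$ contains at most $2^sr^{s/4}\le\sqrt m$ words. A greedy choice therefore gives a set $\Lambda$ of words of good links, at pairwise Hamming distance greater than $s/4$, with
$$|\Lambda|\ge\sqrt m/2\ge m^{1/4}.$$
For $\omega\in\Lambda$, put
$$w^q_\omega=\kappa\,x^q_{\beta,\omega}/c_{\beta,\omega},\qquad\bar w_\omega=\kappa\,\bar x_{\beta,\omega}/c_{\beta,\omega}.$$

Two distinct words $\omega,\omega'\in\Lambda$ differ in at least $s/8$ positions $j$ that are not deficient for $\omega$. At each corresponding type $(j,\omega_j)$, the vector $\bar w_\omega$ is at least $\kappa r/(8C)$, while $\bar w_{\omega'}$ is zero. Let $W$ be a standard Gaussian vector indexed by types. Sudakov's inequality gives
$$\mathrm E\max_{\omega\in\Lambda}\langle\bar w_\omega,W\rangle\ge\eta_1\,\frac{\kappa r}{8C}\sqrt{\frac s8}\sqrt{\frac{sh\log2}{4}}.\tag{17}$$

On the other hand, fix any scenario $q$ and let $M_q=\max_{\omega\in\Lambda}\langle w^q_\omega,W\rangle$. Feasibility gives $\Pr(M_q>1)\le\epsilon$, so the median of $M_q$ is at most $1$. By (3), $\|w^q_\omega\|\le1/z\le1$, so $\mathrm{Var}\,M_q\le1$. A mean is within one standard deviation of a median, and thus $\mathrm EM_q\le2$.

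The expected maximum is a convex function of the family of vectors. The family $(\bar w_\omega)$ is an average of the families $(w^q_\omega)$, with weights that do not depend on $\omega$. Hence the left side of (17) is at most $2$. Solving for $C$ proves the lemma. ∎

*Proof of Theorem 4:* Suppose such an algorithm exists. Given a large formula, compute $\tau$, $L=2^{C_0\tau}$, $\kappa$ and $\epsilon$. If $\kappa\sqrt\tau<4$, then (12) is below $1$ for small enough $\eta_0$, and no algorithm achieves that. So $\kappa\sqrt\tau\ge4$. Choose
$$h=\max\{4,\lceil\sqrt\tau/\kappa\rceil\},\qquad s=\lfloor(\tau-13)/h\rfloor.$$
Then $h\le\tau/4+4$, so $s\ge1$ and $sh=\Theta(\tau)$. The ratio of the bound in Lemma 7 to the bound in Lemma 5 is at least
$$\frac{\eta_2}2\min\left\{\kappa\sqrt h,\ \sqrt{\frac{sh}{2\log(Jr/\epsilon)}}\right\}.$$
We have $\kappa\sqrt h\ge\sqrt\kappa\,\tau^{1/4}$ and $\log(Jr/\epsilon)=O(\sqrt\tau/\kappa+\log(\tau/\epsilon))$. The ratio is therefore at least an absolute constant times
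$$\min\left\{\sqrt\kappa\,\tau^{1/4},\ \sqrt{\tau/\log(\tau/\epsilon)}\right\}.$$
Since $\tau=\Theta(\log L)$, this exceeds twice (12) for small enough $\eta_0$. The cost returned by the algorithm then reveals whether the formula is satisfiable. The total running time is $2^{O(\tau^3)}=2^{o(n)}$, which contradicts ETH. ∎

## VI. Numerical Example

We evaluate the guarantees for the Abilene parameters of [1]. There are $L=30$ directed links, and all mean demands are at least $1.5$. With a common peakedness $a$, we may take $\kappa=\sqrt{a/1.5}$. For $\epsilon=0.005$, we have $z\approx2.576$ and $Z\approx3.588$. Table I lists the resulting worst-case bounds, which are not simulation results.

TABLE I
Approximation Guarantees for the Abilene Parameters

| $a$ | $\kappa$ | $Z/z$, from [1] | $(1+\kappa Z)/(1+\kappa z)$ | $7\sqrt{1+\kappa Z}$ |
|---|---|---|---|---|
| 0.25 | 0.41 | 1.39 | 1.20 | 11.0 |
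| 4 | 1.63 | 1.39 | 1.32 | 18.3 |

At this size, the improvement comes from the first term of Theorem 1, which is a sharper analysis of the algorithm of [1]. The second term gives the better growth in $L$, but with our constant it is smaller only far beyond practical network sizes.

Reducing that constant is left open, as is the factor $\sqrt{\log\log L}$ between (11) and (12) for very large $\kappa$. Theorem 4 also uses many scenarios, so it does not exclude a better ratio when $Q$ is fixed.
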